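\documentclass[11pt,reqno,oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\newcommand{\M}{\mathcal M}
\newcommand{\Ms}{\mathcal M_\sigma}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\Lip}{\mathrm{Lip}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[Bayes posterior convergence along every orbit]
{Bayes posterior convergence along every orbit via nonlinear Thermodynamic Formalism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how a prior on the Gibbs measures of a subshift of finite type is updated by the direct observation of an orbit. Lopes, Lopes and Varandas proved that the posterior converges exponentially fast when the models form a compact family and the orbit is typical for one of them. We remove all assumptions on the orbit. After an arbitrarily small change of their prior, the measures at distance more than $\delta$ from the empirical measure have posterior mass at most $\exp(-An\delta^2+Cn^{1-\gamma})$, for every orbit, every $n$ and every $\delta$. No prior improves the order $\delta^2$. More generally, for each proper Lipschitz loss function we construct a prior whose posterior obeys, uniformly over all orbits, a large deviation principle whose rate is the divergence of that loss. Conversely, every continuous rate function of a prior with light tails is a divergence of Bregman type.
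\end{abstract}

\maketitle

\section{Introduction and statement of the main results}

\subsection{Bayesian inference}

Bayes' rule turns a prior distribution on a family of models into a posterior distribution, by weighting each model with the probability it gives to the data. Consistency theorems usually assume that the data are random, and they describe almost every sample after an unspecified time. For the tosses of a die more is known. Diaconis and Freedman \cite{DF} proved that, for a positive prior, the posterior concentrates around the observed frequencies uniformly over \emph{all} sequences of outcomes. Large deviation principles for the posterior were obtained in \cite{GO} for independent symbols and in \cite{Pa} for Markov chains.

For a dynamical system the role of the frequencies is played by the empirical measure of an orbit, and the natural models are Gibbs measures. McGoff, Mukherjee and Nobel \cite{MMN} proved posterior consistency for compact families of Gibbs measures. Lopes, Lopes and Varandas \cite[Theorem A]{LLV} obtained an exponential speed under direct observation. They take a family $(\mu_\theta)$ of Gibbs measures, parameterized continuously and injectively by a compact box in $\R^k$, and a prior with positive density. Their theorem says that, for $\mu_{\theta_0}$-almost every orbit, the complement of the $\delta$-ball around $\theta_0$ eventually has posterior mass at most $e^{-c_\delta n}$, for some $c_\delta>0$.

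Su and Mukherjee \cite{SM} found the exponential asymptotics for wider classes of processes, still with a compact parameter space and ergodic data. Without compactness, Lijoi, Pr\"unster and Walker \cite{LPW} prove consistency for prior-almost every stationary model. Shalizi \cite{Sh} and Mildner \cite{Mi} treat general misspecified models, under hypotheses which tie the prior to the law of the data; see also \cite[Appendix B]{Mi} for a counterexample to the rate theorem of \cite{Sh}. Their results locate the posterior on models of nearly minimal relative entropy. This does not identify the invariant measure, because such models are weak$^*$ dense (Example~\ref{ex:full}).

In this article we prove a theorem of Diaconis--Freedman type on the whole simplex of invariant measures. It goes beyond \cite[Theorem A]{LLV}, which it implies, and the other works above in three ways. The orbit is arbitrary: it need not be typical for an ergodic measure, and its averages need not converge. The bounds hold at every finite time, with constants independent of the orbit. Finally, the exponential rate is computed exactly and can be prescribed, and we determine the form that such a rate must have.

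\subsection{Gibbs posterior inference}

We use the framework of \cite{MMN,LLV} for direct observation, with each model serving as its own parameter.

\subsubsection*{Observed system}
Let $\sigma:\Omega\to\Omega$ be a transitive one-sided subshift of finite type on $q$ symbols which is not a single periodic orbit. We write $\M$ for the Borel probability measures on $\Omega$ and $\Ms$ for the invariant ones. The cylinder of a word $w$ is $[w]$, and $C_n(y)$ is the $n$-cylinder containing $y$. The data are the first $n$ symbols of a point $y\in\Omega$. We put
$$
E_n(y)=\frac1n\sum_{j=0}^{n-1}\delta_{\sigma^j y}\qquad\text{and}\qquad S_ng=\sum_{j=0}^{n-1}g\circ\sigma^j .
$$

\subsubsection*{Model families}
Give $\Omega$ the metric $2^{-\min\{i\ge1\,:\,x_i\ne x_i'\}}$ and let $\|g\|=\|g\|_\infty+|g|_{\Lip}$. Let $\G\subset\Ms$ be the set of \emph{Gibbs measures}, that is, of equilibrium states of Lipschitz potentials. Each $\mu\in\G$ has a unique Lipschitz potential $f_\mu$ which is \emph{normalized}, in the sense that $\sum_{\sigma x'=x}e^{f_\mu(x')}=1$ for all $x$.

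A \emph{prior} is a Borel probability $\Pi_0$ on $\Ms$ with $\Pi_0(\G)=1$. We call it \emph{compact} if it is carried by a set of measures whose potentials $f_\mu$ form a compact set for $\|\cdot\|$. The priors of \cite{LLV} are compact.

\subsubsection*{Posterior distributions and loss functions}
The posterior under direct observation is
$$
\Pi_n(U\mid y)=\frac{Z_n^U(y)}{Z_n(y)},\qquad\text{where}\quad Z_n^U(y)=\int_U\mu(C_n(y))\,d\Pi_0(\mu),\quad Z_n=Z_n^{\Ms}.
$$
Gibbs posterior inference \cite{BHW} replaces the likelihood $\mu(C_n(y))$ by a weight such as $e^{-S_n\ell_\mu(y)}$, where $\ell$ is a loss function chosen by the observer. We shall see that the ordinary posterior can be made to reproduce such weights by the choice of the prior alone. We address three questions:
\begin{itemize}
\item[$\circ$] Can $\Pi_n(\cdot\mid y)$ concentrate exponentially fast around $E_n(y)$ for all $y$ at once?
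\item[$\circ$] How large can the exponent be?
\item[$\circ$] Which rate functions occur?
\end{itemize}
The answers are stated in the next subsection. Section~\ref{sec:ex} contains examples, Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:proofs} contains the proofs.

\subsection{Setting and main results}

We use two metrics for the weak$^*$ topology on $\M$:
$$
W(\rho,\rho')=\sup_{|g|_{\Lip}\le1}\int g\,d(\rho-\rho'),\qquad
D(\rho,\rho')^2=\sum_{k\ge1}5^{-k}\sum_{|w|=k}\big(\rho[w]-\rho'[w]\big)^2 .
$$
Since $\sum_{|w|=k}|\rho[w]-\rho'[w]|\le2^{k+1}W(\rho,\rho')$, we have $D\le4W$. Throughout,
$$
d=\log_2q,\qquad \alpha=\frac1{d+2},\qquad \gamma=\frac{\alpha}{10}.
$$

\begin{maintheorem}\label{thm:A}
\emph{(i)} For every $A>0$ there are a prior $\Pi_0$ and a constant $C$ such that
\begin{equation}\label{eq:A}
\Pi_n\big(\{\mu:D(\mu,E_n(y))>\delta\}\mid y\big)\le\exp\big(-An\delta^2+Cn^{1-\gamma}\big)
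\end{equation}
for every $y\in\Omega$, $n\ge1$ and $\delta>0$. If $E_n(y)\to\eta$ and $0<\delta<\max_{m\in\Ms}D(m,\eta)$, then
\begin{equation}\label{eq:Aexact}
\lim_{n\to\infty}\frac1n\log\Pi_n\big(\{\mu:D(\mu,\eta)>\delta\}\mid y\big)=-A\delta^2 .
\end{equation}

\emph{(ii)} For every compact prior $\Pi$ there is $A_0>0$ such that, for all $A\le A_0$ and $s\in(0,1)$, the prior in \emph{(i)} can be taken of the form $(1-s)\Pi+s\Pi^*$.

\emph{(iii)} For every prior there is a constant $C'$ with the following property. For each small $\delta>0$ there is $\nu\in\G$ such that
$$
\liminf_{n\to\infty}\frac1n\log\Pi_n\big(\{\mu:D(\mu,\nu)>\delta\}\mid y\big)\ge-C'\delta^2\quad\text{for $\nu$-a.e. }y .
$$
\end{maintheorem}

By \eqref{eq:A}, the posterior contracts around $E_n(y)$ at the speed $n^{-\gamma/2}$, uniformly in $y$. Remark~\ref{rk:LLV} shows how part (ii) gives back \cite[Theorem A]{LLV} for the unmodified prior $\Pi$.

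Parts (i) and (ii) come from a general result on loss functions. A \emph{proper loss} is a continuous function $\Ms\times\Omega\ni(m,x)\mapsto\ell_m(x)\in\R$ such that
\begin{enumerate}
\item[(L1)] $\sup_{m\in\Ms}\|\ell_m\|<\infty$;
\item[(L2)] $\int\ell_\eta\,d\eta\le\int\ell_m\,d\eta$ for all $\eta,m\in\Ms$.
\end{enumerate}
Condition (L2) is the usual definition of a proper scoring rule \cite{Sa,GR}. For $\rho\in\M$ and $m\in\Ms$ put
$$
\Phi(\rho)=-\min_{m'\in\Ms}\int\ell_{m'}\,d\rho,\qquad B(\rho,m)=\int\ell_m\,d\rho+\Phi(\rho).
$$
The function $\Phi$ is convex and $W$-Lipschitz. The (Bregman) \emph{divergence} $B$ is continuous and non-negative, and $B(m,m)=0$. It is $W$-Lipschitz in $\rho$, uniformly in $m$. With $h(\eta\mid\mu)$ the relative entropy of Subsection~\ref{ss:relent}, let
$$
\G_\ell=\{\mu\in\G:\ h(\eta\mid\mu)\ge B(\eta,\mu)\text{ for all }\eta\in\Ms\}.
$$

We say that a prior \emph{has rate function} $I$ if $I:\Ms\times\Ms\to[0,\infty)$ is continuous and
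\begin{equation}\label{eq:rate}
\lim_{n\to\infty}\frac1n\log\Pi_n(U\mid y^{(n)})=-\inf_{m\in U}I(\eta,m)
\end{equation}
for every non-empty open $U\subset\Ms$, every $\eta\in\Ms$ and every sequence of points with $E_n(y^{(n)})\to\eta$.

\begin{maintheorem}\label{thm:B}
For every proper loss $\ell$ there are a prior $\Pi_0$ and a constant $C$ such that
\begin{equation}\label{eq:B}
\Big|\log\int_Ue^{nB(E_n(y),\mu)}\,d\Pi_n(\mu\mid y)\Big|\le Cn^{1-\gamma}
\end{equation}
for every $y\in\Omega$, every $n\ge1$ and every Borel set $U$ containing a ball of $(\Ms,W)$ of radius $Cn^{-\gamma}$. In particular $\Pi_0$ has rate function $B$. If $\Pi$ is a compact prior carried by $\G_\ell$ and $s\in(0,1)$, then $\Pi_0$ can be taken of the form $(1-s)\Pi+s\Pi^*$.
\end{maintheorem}

The prior is built from a sequence of finite families of Gibbs measures. Within one family the potential of $\mu$ is a common function minus $\ell_\mu$, up to a small error. Log-likelihood ratios are then differences of losses along every orbit. Since the potential of $\mu$ has to involve $\mu$ itself, we obtain the models as nonlinear equilibrium states.

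Our last result shows that the Bregman form of the rate is forced. A prior has \emph{light tails} if, for each $p>0$, one has $\Pi_0(\|f_\mu\|>R)\le e^{-R^p}$ for all large $R$.

\begin{maintheorem}\label{thm:C}
The divergence of every proper loss is the rate function of a prior with light tails. Conversely, if a prior with light tails has rate function $I$, then
$$
I(\eta,m)=\Lambda(\eta,m)-\Lambda(\eta,\eta)
$$
for a continuous function $\Lambda$ which is affine in $\eta$ and, for each $\eta$, is minimal at $m=\eta$.
\end{maintheorem}

\begin{remark}
The function $\Lambda(\eta,m)$ plays the role of $\int\ell_m\,d\eta$; the converse does not assert the regularity (L1). All our statements concern the weak$^*$ topology. We have not tried to optimize $\gamma$.
\end{remark}

\section{Examples}\label{sec:ex}

The first example is the loss behind Theorem~\ref{thm:A}.

\begin{example}\label{ex:brier}
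Given $A>0$, consider the quadratic loss
$$
\ell_m(x)=A\sum_{k\ge1}5^{-k}\Big(\sum_{|w|=k}m[w]^2-2\,m(C_k(x))\Big).
$$
The $k$-th term has norm $O((2/5)^k)$, which gives (L1). Expanding the square shows that $\int\ell_m\,d\rho-A\,D(\rho,m)^2$ does not depend on $m$. Hence (L2) holds, and
\begin{equation}\label{eq:brier}
B(\rho,m)=A\,D(\rho,m)^2-A\,D(\rho,\Ms)^2 .
\end{equation}
\end{example}

\begin{example}
The bound \eqref{eq:A} can also be obtained for the larger metric $W$. Letting $w$ run over all $q^k$ words of length $k$, put
$$
\ell_m(x)=-12A\sum_{k\ge1}3^{-k}\Big(\log\big(m(C_k(x))+q^{-k}\big)+q^{-k}\sum_w\log\big(m[w]+q^{-k}\big)\Big).
$$
The $k$-th term has norm $O(k(2/3)^k)$. For $\eta,m\in\Ms$ let $v_k=\sum_w|\eta[w]-m[w]|$, so that $W(\eta,m)\le\sum_k2^{-k}v_k$. The inequalities of Pinsker and Cauchy--Schwarz give
$$
\int(\ell_m-\ell_\eta)\,d\eta=12A\sum_k3^{-k}\sum_w(\eta[w]+q^{-k})\log\frac{\eta[w]+q^{-k}}{m[w]+q^{-k}}
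\ge3A\sum_k3^{-k}v_k^2\ge A\,W(\eta,m)^2 .
$$
So $\ell$ is proper. As $E_n(y)$ is within $O(1/n)$ of $\Ms$ (Lemma~\ref{le:words}), Theorem~\ref{thm:B} with $U=\Ms$ yields \eqref{eq:A} with $W$ in place of $D$.
\end{example}

\begin{example}
On the full shift over $\{0,1\}$ take the prior of Theorem~\ref{thm:A}. Along $y=01\,0011\,000111\dots$ the posterior converges exponentially fast to the non-ergodic measure $\frac12(\delta_{0^\infty}+\delta_{1^\infty})$. If $E_n(y)$ does not converge, the accumulation points of $\Pi_n(\cdot\mid y)$ are exactly the Dirac masses at those of $E_n(y)$. If an adversary alters $\varepsilon n$ of the $n$ observed symbols, the center $E_n(y)$ in \eqref{eq:A} moves by at most $4\varepsilon$.
\end{example}

The last example shows that spreading the prior over all Gibbs measures destroys exponential convergence.

\begin{example}\label{ex:full}
Suppose that $\Pi_0$ gives positive weight to the Markov measures of each order, with a positive density on their transition probabilities. Let $\nu$ be ergodic and let $U\subset\Ms$ be \emph{any} non-empty open set. We claim that $\frac1n\log\Pi_n(U\mid y)\to0$ for $\nu$-a.e. $y$.

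Choose a fully supported $\rho\in U$ with $\rho\ge s\nu$ for some $s>0$. Its $k$-step Markov approximations $\mu_k$ have potentials $\log(\rho[x_1\dots x_{k+1}]/\rho[x_2\dots x_{k+1}])$, and they lie in $U$ for large $k$. The numbers $H_k=\sum_{|w|=k}\nu[w]\log(\nu[w]/\rho[w])$ are non-decreasing and at most $\log(1/s)$. Hence $h(\nu\mid\mu_k)=H_{k+1}-H_k+o(1)\to0$, and the claim follows from Lemma~\ref{le:lower}.
\end{example}

\section{Preliminaries}\label{sec:prelim}

From now on $C$ denotes a constant which may change from line to line. It may depend on $\Omega$, $\ell$, $\Pi$, $s$ and the sequence of weights fixed in Subsection~\ref{ss:B}, but never on $n$, $k$, $j$ or $y$.

\subsection{Relative entropy}\label{ss:relent}

We use the following classical facts \cite{PP,Ru}. The entropy $h$ is upper semicontinuous on $\Ms$. For Lipschitz $\varphi$, the maximum $P(\varphi)=\max_{\eta\in\Ms}\{h(\eta)+\int\varphi\,d\eta\}$ is attained at a unique measure $\mu_\varphi$. The pressure $P$ is real analytic on the space of Lipschitz functions. Its derivative at $\varphi$ in the direction $g$ is $\int g\,d\mu_\varphi$. Its second derivative in that direction is positive, unless $\eta\mapsto\int g\,d\eta$ is constant on $\Ms$.

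Suppose that $P(\varphi)=0$, as is the case for normalized potentials, and let $\mathcal Lg(x)=\sum_{\sigma x'=x}e^{\varphi(x')}g(x')$. There is a unique probability $\lambda$ with $\mathcal L^*\lambda=\lambda$. The Ces\`aro averages of $\mathcal L^n1$ converge uniformly to a positive function $u=\mathcal Lu$, and $\mu_\varphi=u\lambda$. The \emph{relative entropy} of $\eta\in\Ms$ with respect to $\mu=\mu_\varphi$ is
$$
h(\eta\mid\mu)=-h(\eta)-\int\varphi\,d\eta\ \ge0 .
$$
It depends only on $\eta$ and $\mu$, by the Gibbs property. We need that property with explicit constants. Put
$$
K(\varphi)=1+\|\varphi\|_\infty+\sup_{n\ge1}\ \sup\{|S_n\varphi(x)-S_n\varphi(x')|:x'\in C_n(x)\}.
$$
This quantity is subadditive in $\varphi$ and is at most $1+\|\varphi\|$. If $\varphi$ depends only on the first $k$ coordinates, it is at most $1+2k\|\varphi\|_\infty$.

\begin{lemma}\label{le:gibbs}
If $\varphi$ is Lipschitz and $P(\varphi)=0$, then $|\log\mu_\varphi(C_n(y))-S_n\varphi(y)|\le CK(\varphi)$ for all $n$ and $y$.
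\end{lemma}

\begin{proof}
Write $K=K(\varphi)$. If $x_1=x_1'$ then $\mathcal L^n1(x)\le e^K\mathcal L^n1(x')$, so $u(x)\le e^Ku(x')$. Every $x$ has a preimage $x'$ of order at most $q$ in any given $1$-cylinder, and $u(x)\ge e^{-qK}u(x')$. Since $\int u\,d\lambda=1$, it follows that $|\log u|\le(q+1)K$.

For an admissible word $w$ of length $n$ we have
$$
\lambda[w]=\int_{\{x\,:\,wx\in\Omega\}}e^{S_n\varphi(wx)}\,d\lambda(x).
$$
Some symbol $b'$ has $\lambda[b']\ge1/q$. Given a symbol $b$, apply the formula to a word of length at most $q$ which starts with $b$ and can be followed by $b'$. This gives $\lambda[b]\ge e^{-qK}/q$. The domain of integration always contains a $1$-cylinder, so $|\log\lambda(C_n(y))-S_n\varphi(y)|\le CK$.
\end{proof}

On normalized Lipschitz potentials, $f\mapsto\mu_f$ is continuous for the uniform norm, because $\mu_f$ is the only probability fixed by $\mathcal L^*$. Lipschitz balls are uniformly compact, so $\G$ is a Borel set and $\mu\mapsto f_\mu$ is Borel. Given a prior, let $\mathcal S$ be the support of the law of $f_\mu$ in the space of normalized Lipschitz potentials with the uniform norm. The following estimates are standard.

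\begin{lemma}\label{le:lower}
Let $U\subset\Ms$ be open, and let $f\in\mathcal S$ with $\mu_f\in U$.
\begin{enumerate}
\item[(a)] If $E_n(y^{(n)})\to\eta$, then $\liminf_n\frac1n\log Z_n^U(y^{(n)})\ge\int f\,d\eta$.
\item[(b)] If $\nu$ is ergodic, then for $\nu$-a.e. $y$
$$
\limsup_{n}\frac1n\log Z_n(y)\le-h(\nu)\quad\text{and}\quad\liminf_n\frac1n\log\Pi_n(U\mid y)\ge-h(\nu\mid\mu_f).
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\varepsilon>0$, the set of $\mu\in U$ with $\|f_\mu-f\|_\infty<\varepsilon$ and $\|f_\mu\|\le R$ has positive prior mass for large $R$. Lemma~\ref{le:gibbs} on this set gives (a). By Markov's inequality, $\nu\{y:Z_n(y)>n^2\nu(C_n(y))\}\le n^{-2}$. The Borel--Cantelli lemma and the Shannon--McMillan--Breiman theorem give the first half of (b). The second half then follows from (a).
\end{proof}

\subsection{Approximation by invariant measures}

For every $r\ge1$,
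\begin{equation}\label{eq:W}
W(\rho,\rho')\le2^{-r}+\sum_{|w|=r}|\rho[w]-\rho'[w]| .
\end{equation}
Given $\varepsilon\in(0,1]$, take $2^{-r}$ to be a small multiple of $\varepsilon$, so that $q^r\le C\varepsilon^{-d}$. Rounding the masses of the $r$-cylinders covers $\M$ by $\exp(C\varepsilon^{-d}\log(C/\varepsilon))\le\exp(C\varepsilon^{-d-1})$ sets of diameter $\varepsilon$. Rounding values on $r$-cylinders does the same for bounded sets of Lipschitz functions. With $\varepsilon=k^{-\alpha}$ we get the next lemma.

\begin{lemma}\label{le:cover}
The space $(\M,W)$ is covered by $\exp(Ck^{1-\alpha})$ sets of diameter at most $k^{-\alpha}$. The same holds for $\{g:\|g\|\le R\}$ with the uniform norm, with $C$ depending on $R$.
\end{lemma}

Call a word a \emph{loop} if it is admissible, starts with the symbol $1$ and can be followed by $1$. Loops can be concatenated freely. For each $n$ there is $n'\in[n,n+C]$ such that every admissible $n$-word $w$ occurs in a loop $\widehat w$ of length $n'$, after at most $q$ symbols. Indeed, join $1$ to $w$ and $w$ to $1$ by shortest paths, and append one more loop; all large multiples of the period of $\Omega$ are lengths of loops. For Lipschitz $g$,
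\begin{equation}\label{eq:loop}
\Big|\int g\,dE_{n'}(x)-\int g\,dE_n(x')\Big|\le\frac{CK(g)}n\qquad\text{if }x\in[\widehat w],\ x'\in[w].
\end{equation}
We fix a point $x_w\in[w]$ for each admissible word $w$. If $|w|=n$ and $x\in[w]$, then $W(E_n(x),E_n(x_w))\le1/n$.

\begin{lemma}\label{le:words}
Let $\mathcal W$ be a non-empty set of admissible $n$-words. There are $\eta\in\Ms$ and a convex combination $\rho$ of the measures $E_n(x_w)$, $w\in\mathcal W$, such that
$$
n\,h(\eta)\ge\log\#\mathcal W-C\qquad\text{and}\qquad\Big|\int g\,d(\eta-\rho)\Big|\le\frac{CK(g)}n\quad\text{for all Lipschitz }g.
$$
In particular $W(\eta,\rho)\le C/n$, and $W(E_n(y),\Ms)\le C/n$ for all $y$.
\end{lemma}

\begin{proof}
The map $w\mapsto\widehat w$ is injective on a subset $\mathcal W'$ with at least $\#\mathcal W/(q+1)$ elements. Let $x$ be an infinite concatenation of independent loops $\widehat w$, with $w$ uniform in $\mathcal W'$, and let $\eta$ be the expectation of $E_{n'}(x)$. Then $\eta$ is invariant and $h(\eta)=(\log\#\mathcal W')/n'$. This gives the first inequality, and \eqref{eq:loop} gives the second.
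\end{proof}

We also need a quantitative form of the density of periodic measures \cite{Si}.

\begin{lemma}\label{le:periodic}
For all $m\in\Ms$ and $p\ge q$ there is a periodic orbit of period at most $p$ whose invariant measure $\pi$ satisfies $W(\pi,m)\le Cp^{-\alpha}$.
\end{lemma}

\begin{proof}
Let $b=2^r$ and $N=bq^r=b^{d+1}$. We have $m=\int E_b(x)\,dm(x)$. By Carath\'eodory's theorem, $m$ agrees on $r$-cylinders with a convex combination of at most $q^r$ measures $E_b(x)$. Round the weights to multiples of $1/N$. By \eqref{eq:W} we obtain points $x^1,\dots,x^N$ with $W(\frac1N\sum_iE_b(x^i),m)\le2/b$.

Concatenate the loops attached to the first $b$ symbols of these points, and repeat periodically. The period is at most $Cb^{d+2}$, and $W(\pi,m)\le C/b$ by \eqref{eq:loop}. For large $p$, take the largest $r$ with $Cb^{d+2}\le p$. For bounded $p$, any orbit of period at most $q$ will do.
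\end{proof}

\subsection{Nonlinear thermodynamic formalism}

Fix a proper loss $\ell$. Maximizers of entropy plus a nonlinear energy were studied by Buzzi, Kloeckner and Leplaideur \cite{BKL}. The next lemma is the familiar mean-field linearization of such a problem. We also record the inequality it produces.

\begin{lemma}\label{le:nonlinear}
Let $\chi$ be Lipschitz. The function $\eta\mapsto h(\eta)+\int\chi\,d\eta+\Phi(\eta)$ attains its maximum $\beta$ on $\Ms$. If $\mu$ is a maximizer, then $\varphi=\chi-\ell_\mu-\beta$ has zero pressure, $\mu=\mu_\varphi$, and $\mu\in\G_\ell$.
\end{lemma}

\begin{proof}
The function is upper semicontinuous, so it has a maximizer $\mu$. Since $\Phi(\eta)=B(\eta,\mu)-\int\ell_\mu\,d\eta$, maximality reads
$$
h(\eta)+\int\varphi\,d\eta\le-B(\eta,\mu)\qquad\text{for all }\eta\in\Ms,
$$
with equality at $\eta=\mu$. All the assertions follow, because $B\ge0$ and $B(\mu,\mu)=0$.
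\end{proof}

\subsection{Large deviations at finite time}

Define the compensated likelihood
$$
G_n(\mu,y)=\mu(C_n(y))\,e^{nB(E_n(y),\mu)} .
$$
If $\mu=\mu_\varphi$ and $P(\varphi)=0$, Lemma~\ref{le:gibbs} gives
\begin{equation}\label{eq:G}
\big|\log G_n(\mu,y)-S_n(\varphi+\ell_\mu)(y)-n\Phi(E_n(y))\big|\le CK(\varphi).
\end{equation}

\begin{lemma}\label{le:sum}
If $P(\varphi)=0$ and $\mu=\mu_\varphi\in\G_\ell$, then for every $k\ge1$
$$
\sum_{|w|=k}G_k(\mu,x_w)\le\exp\big(CK(\varphi)+Ck^{1-\alpha}\big).
$$
\end{lemma}

\begin{proof}
Write $K=K(\varphi)$. Sort the admissible $k$-words by the integer part of $S_k\varphi(x_w)$ and by a set of the cover in Lemma~\ref{le:cover} containing $E_k(x_w)$. There are at most $(2kK+2)\exp(Ck^{1-\alpha})$ classes. Let $\mathcal W$ be a class and let $\eta$ be given by Lemma~\ref{le:words}. For each $w\in\mathcal W$ we have
$$
W(\eta,E_k(x_w))\le Ck^{-\alpha}\qquad\text{and}\qquad S_k\varphi(x_w)\le k\int\varphi\,d\eta+CK .
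$$
By Lemma~\ref{le:gibbs} and the Lipschitz property of $B$,
$$
\log\#\mathcal W+\log G_k(\mu,x_w)\le k\Big(h(\eta)+\int\varphi\,d\eta+B(\eta,\mu)\Big)+CK+Ck^{1-\alpha}.
$$
The bracket is non-positive since $\mu\in\G_\ell$. Summing over the classes proves the lemma.
\end{proof}

\section{Proof of the main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:A}}

We use Theorem~\ref{thm:B}, which is proved independently in the next subsection. Take the loss of Example~\ref{ex:brier}. By \eqref{eq:brier} and Lemma~\ref{le:words}, $B(E_n(y),\mu)\ge A\,D(E_n(y),\mu)^2-C/n^2$. So \eqref{eq:A} follows from \eqref{eq:B} with $U=\Ms$ and Markov's inequality. For \eqref{eq:Aexact}, apply \eqref{eq:rate} to $U=\{m:D(m,\eta)>\delta\}$. Since $\Ms$ is convex, the infimum of $A\,D(\eta,\cdot)^2$ on this set is $A\delta^2$. This proves (i).

For (ii) we must show that $\Pi$ is carried by $\G_\ell$ when $A$ is small. Let $f$ range over the compact set of potentials of $\Pi$. The second derivative of $P$ is bounded near this set. So there are $c,t_0>0$ such that
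$$
-h(\eta\mid\mu_f)+t\int g\,d\eta\le P(f+tg)\le t\int g\,d\mu_f+ct^2
$$
for $\eta\in\Ms$, $\|g\|\le2$ and $0\le t\le t_0$. Hence $h(\eta\mid\mu_f)\ge tW(\eta,\mu_f)-ct^2$. Enlarging $c$, we may take $t=W(\eta,\mu_f)/(2c)$, and then
$$
h(\eta\mid\mu_f)\ge\frac{W(\eta,\mu_f)^2}{4c}\ge\frac{D(\eta,\mu_f)^2}{64c}.
$$
(Inequalities of this type are well known, see e.g. \cite{Ka,CMU}.) Thus $A_0=1/(64c)$ works.

For (iii), fix $f\in\mathcal S$ and a word $w$ such that $\eta[w]$ is not constant on $\Ms$. Let $p(t)$ and $\nu_t$ be the pressure and the equilibrium state of $f+t\mathbf 1_{[w]}$. Then
$$
\nu_t[w]=p'(t),\qquad p''(0)>0,\qquad h(\nu_t\mid\mu_f)=tp'(t)-p(t)=O(t^2).
$$
For small $\delta$ we therefore have $D(\nu_t,\mu_f)>\delta$ with $t$ a fixed multiple of $\delta$. Apply Lemma~\ref{le:lower}(b) with $\nu=\nu_t$ and $U=\{m:D(m,\nu_t)>\delta\}$. \qed

\begin{remark}\label{rk:LLV}
Let $\Pi$ be a prior as in \cite[Theorem A]{LLV}, with its own posterior $\widetilde\Pi_n$ and normalizing constant $\widetilde Z_n$. With $\Pi_0$ as in part (ii),
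$$
\widetilde\Pi_n(U\mid y)\le\Pi_n(U\mid y)\,\frac{Z_n(y)}{(1-s)\widetilde Z_n(y)} .
$$
By Lemma~\ref{le:lower}, the fraction is at most $e^{o(n)}$ for $\mu_{\theta_0}$-a.e. $y$. So the set $\{D(\mu,\mu_{\theta_0})>\delta\}$ has $\widetilde\Pi_n$-mass at most $e^{-A_0n\delta^2+o(n)}$. As $\theta\mapsto\mu_\theta$ is a homeomorphism onto its image, this gives \cite[Theorem A]{LLV}.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:B}}\label{ss:B}

We construct families $\Theta_k\subset\G_\ell$ by induction. Each $\mu\in\Theta_k$ comes with a potential $\varphi_\mu$ of zero pressure.

Let $\Theta_0\subset\G_\ell$ be a set which carries $\Pi$ and on which $\|f_\mu\|$ is bounded, and put $\varphi_\mu=f_\mu$ there. If no $\Pi$ is given, let $\Theta_0=\emptyset$ and $s=1$. Put $k_0=q^2$, and $\Theta_k=\emptyset$ for $0<k<k_0$.

Let $k\ge k_0$, and let $\mathcal P_k$ be the set of invariant measures of periodic orbits of period at most $\sqrt k$. These orbits contain at most $q^{\sqrt k+1}$ points altogether. For an admissible $k$-word $w$, let $e(w)=1$ if $[w]$ contains one of these points, and $e(w)=0$ otherwise. Put
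$$
Q_k(w)=e(w)+\sup\big\{G_k(\mu,x_w):\mu\in\Theta_i,\ 0\le i\le\sqrt k\big\},\qquad \overline Q_k=\sum_{|w|=k}Q_k(w),
$$
with $\sup\emptyset=0$. For $\pi\in\mathcal P_k$, define three functions by their values on each $k$-cylinder $[w]$:
$$
g_k=\frac1k\log\Big(\frac{Q_k(w)}{2\overline Q_k}+\frac1{2q^k}\Big),\qquad
\psi_k=g_k-\Phi(E_k(x_w)),\qquad
\xi_{k,\pi}=W(E_k(x_w),\pi).
$$
The first is a variant of Shtarkov's normalized maximum likelihood \cite{St}. The term $\Phi(E_k(x_w))$ is a long-range interaction of Kac type, as in \cite{LP}.

Apply Lemma~\ref{le:nonlinear} to $\chi=\psi_k-k^{-\alpha/2}\xi_{k,\pi}$. We get a maximizer $\mu=\mu_{k,\pi}\in\G_\ell$, a maximal value $\beta_{k,\pi}$, and a zero-pressure potential $\varphi_\mu$ for $\mu$ with
\begin{equation}\label{eq:phi}
\varphi_\mu+\ell_\mu=\psi_k-k^{-\alpha/2}\xi_{k,\pi}-\beta_{k,\pi}.
\end{equation}
Let $\Theta_k$ be the family $(\mu_{k,\pi})_{\pi\in\mathcal P_k}$. Whatever the earlier families are, $-\log(2q)\le g_k\le0$. Hence $\psi_k$, $\xi_{k,\pi}$ and $\beta_{k,\pi}$ are bounded independently of $k$, and
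\begin{equation}\label{eq:K}
\|\varphi_\mu\|_\infty\le C,\qquad K(\varphi_\mu)\le C(k+1)\qquad\text{for all }k\ge0,\ \mu\in\Theta_k .
\end{equation}

\begin{lemma}\label{le:Q}
For $k\ge k_0$ we have $\log\overline Q_k\le Ck^{1-\alpha}$.
\end{lemma}

\begin{proof}
Note that $\sqrt k\le k^{1-\alpha}$. The terms $e(w)$ add up to at most $q^{\sqrt k+1}$. The families with $1\le i\le\sqrt k$ contain at most $e^{C\sqrt k}$ measures. Each of them contributes at most $\exp(Ck^{1-\alpha})$, by Lemma~\ref{le:sum} and \eqref{eq:K}.

The functions $\varphi_\mu+\ell_\mu$, $\mu\in\Theta_0$, are bounded in Lipschitz norm. By Lemma~\ref{le:cover}, some $\exp(Ck^{1-\alpha})$ of them are $k^{-\alpha}$-dense among all of them for the uniform norm. By \eqref{eq:G}, restricting the supremum over $\Theta_0$ to the corresponding measures changes it by a factor of at most $\exp(Ck^{1-\alpha})$. Lemma~\ref{le:sum} applies to each of these measures.
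\end{proof}

\begin{lemma}\label{le:dense}
For $k\ge k_0$ we have $|\beta_{k,\pi}|\le Ck^{-\alpha}$, and $\Theta_k$ is $Ck^{-\alpha/2}$-dense in $(\Ms,W)$.
\end{lemma}

\begin{proof}
Let $\eta\in\Ms$. The values of $e^{kg_k}$ on the $k$-cylinders add up to at most $1$, so
$$
h(\eta)\le-\frac1k\sum_{|w|=k}\eta[w]\log\eta[w]\le-\int g_k\,d\eta .
$$
Since $\eta=\int E_k(x)\,d\eta(x)$, convexity gives
$$
\Phi(\eta)\le\int\Phi(E_k(x))\,d\eta(x)\qquad\text{and}\qquad W(\eta,\pi)\le\int W(E_k(x),\pi)\,d\eta(x).
$$
Replacing $x\in[w]$ by $x_w$ in these integrals costs at most $C/k$. Taking $\eta=\mu_{k,\pi}$, we obtain
$$
\beta_{k,\pi}\le C/k-k^{-\alpha/2}\,W(\mu_{k,\pi},\pi).
$$

On the orbit which carries $\pi$ we have $\xi_{k,\pi}\le Ck^{-1/2}$, and $g_k\ge-Ck^{-\alpha}$ by Lemma~\ref{le:Q}. Hence $\psi_k\ge-\Phi(\pi)-Ck^{-\alpha}$ there. Testing the maximum at $\eta=\pi$ gives $\beta_{k,\pi}\ge-Ck^{-\alpha}$.

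The two bounds show that $|\beta_{k,\pi}|\le Ck^{-\alpha}$ and $W(\mu_{k,\pi},\pi)\le Ck^{-\alpha/2}$. Finally, $\mathcal P_k$ is $Ck^{-\alpha/2}$-dense by Lemma~\ref{le:periodic}.
\end{proof}

Fix $n$ and $y$, and put $a_k=S_n\psi_k(y)+n\Phi(E_n(y))$. The next lemma says that the compensated likelihood is almost constant on each family, and that much earlier families do no better.

\begin{lemma}\label{le:compare}
Let $k\ge k_0$.
\begin{enumerate}
\item[(a)] If $\mu\in\Theta_k$, then $|\log G_n(\mu,y)-a_k|\le C(nk^{-\alpha/2}+k)$.
\item[(b)] If $\mu\in\Theta_i$ with $0\le i\le\sqrt k$, then $\log G_n(\mu,y)\le a_k+C(nk^{-\alpha}+k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:G}, \eqref{eq:phi}, \eqref{eq:K} and Lemma~\ref{le:dense}. For (b), put $v=\varphi_\mu+\ell_\mu$, so that $\|v\|_\infty\le C$ and $K(v)\le C\sqrt k$. If $|w|=k$ and $x\in[w]$, then by \eqref{eq:G} and Lemma~\ref{le:Q}
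$$
k\psi_k(x)\ge\log G_k(\mu,x_w)-\log(2\overline Q_k)-k\Phi(E_k(x_w))\ge S_kv(x)-Ck^{1-\alpha}.
$$
Divide by $k$ and sum over $x=y,\sigma y,\dots,\sigma^{n-1}y$. This gives
$$
S_n\psi_k(y)\ge S_nv(y)-2k\|v\|_\infty-Cnk^{-\alpha}.
$$
One more use of \eqref{eq:G} proves (b).
\end{proof}

Choose positive weights $(t_k)_{k\ge k_0}$ with sum $1$ and $t_k=O(e^{-k^2})$, and set
$$
\Pi^*=\sum_{k\ge k_0}\frac{t_k}{\#\mathcal P_k}\sum_{\pi\in\mathcal P_k}\delta_{\mu_{k,\pi}},\qquad\Pi_0=(1-s)\Pi+s\Pi^* .
$$

\begin{proposition}\label{pr:main}
Let $j$ be an integer with $k_0\le j\le n^{1/4}$, and put $\mathcal E=nj^{-\alpha/2}+\log(1/t_{j^2})$. For every $y\in\Omega$ and every Borel set $U$ containing a ball of radius $Cj^{-\alpha/2}$,
$$
\Big|\log\int_Ue^{nB(E_n(y),\mu)}\,d\Pi_n(\mu\mid y)\Big|\le C\mathcal E .
$$
\end{proposition}

\begin{proof}
The integral equals $T(U)/Z_n(y)$, where $T(U)=\int_UG_n(\mu,y)\,d\Pi_0(\mu)$. Note that $\mathcal E\ge\sqrt n$.

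We first discard the late families. We always have $G_n\le e^{Cn}$, and $\Theta_{k_0}$ contributes at least $e^{-Cn}$ to $T(\Ms)$. The families with $k>\kappa\sqrt n$ have total weight $O(e^{-\kappa^2n})$. So we can fix a constant $\kappa\ge1$ for which they contribute less than $\Theta_{k_0}$ does. Put
$$
M=\max\{t_ke^{a_k}:\ j\le k\le\kappa\sqrt n\}.
$$
By Lemma~\ref{le:compare}(a), the families with $j\le k\le\kappa\sqrt n$ contribute at most $Me^{C\mathcal E}$. By Lemma~\ref{le:compare}(b) with $k=j^2\le\sqrt n$, those of index less than $j$, including $\Theta_0$, contribute at most
$$
\exp(a_{j^2}+C\mathcal E)\le Me^{C\mathcal E}/t_{j^2}.
$$
Since $B\ge0$, we conclude that
$$
\max\{T(U),Z_n(y)\}\le T(\Ms)\le Me^{C\mathcal E}.
$$

For the lower bounds, let $k$ attain the maximum defining $M$. By Lemma~\ref{le:compare}(a), every $\mu\in\Theta_k$ satisfies
$$
\Pi_0(\{\mu\})\,G_n(\mu,y)\ge Me^{-C\mathcal E}.
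$$
By Lemma~\ref{le:dense} the set $U$ contains such a $\mu$, so $T(U)\ge Me^{-C\mathcal E}$. By Lemmas~\ref{le:words} and \ref{le:dense} there is also $\mu\in\Theta_k$ with $W(E_n(y),\mu)\le Cj^{-\alpha/2}$. As $B(\mu,\mu)=0$, this measure has $nB(E_n(y),\mu)\le C\mathcal E$. Hence $Z_n(y)\ge Me^{-C\mathcal E}$ as well.
\end{proof}

Now take $t_k$ proportional to $e^{-k^2}$ and $j=\lfloor n^{1/5}\rfloor$. For $n\ge k_0^5$ we have $j^{-\alpha/2}\le Cn^{-\gamma}$ and $\mathcal E\le Cn^{1-\gamma}+n^{4/5}$, which gives \eqref{eq:B}. For the finitely many smaller $n$, enlarge $C$ so that the ball is all of $\Ms$, and use that $B$ is bounded.

It remains to deduce \eqref{eq:rate}. Let $U$ be open and non-empty. By \eqref{eq:B} for the set $\Ms$,
$$
\frac1n\log\Pi_n(U\mid y)\le-\inf_{U}B(E_n(y),\cdot)+o(1).
$$
If $m\in U$, the ball $V_n$ of radius $Cn^{-\gamma}$ around $m$ lies in $U$ for large $n$. By \eqref{eq:B} for $V_n$,
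$$
\frac1n\log\Pi_n(U\mid y)\ge-\sup_{V_n}B(E_n(y),\cdot)-o(1).
$$
Both errors are uniform in $y$, and $B$ is uniformly continuous. This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:C}}

For the first assertion, use the construction above with $\Theta_0=\emptyset$. Let $R_k=\max_{\mu\in\Theta_k}\|f_\mu\|$, and take $t_k$ proportional to $\exp(-k^2-e^{R_k})$. The prior then has light tails. If $j=j(n)$ tends to infinity slowly enough, Proposition~\ref{pr:main} holds with $\mathcal E=o(n)$ and with radii tending to zero. The last paragraph of the previous proof gives \eqref{eq:rate}.

For the converse, let $\Pi_0$ have light tails and rate function $I$. We first derive an inequality for $I$ from the dynamics, and then solve it.

\begin{lemma}\label{le:star}
We have $I(b,b)=0$ for all $b\in\Ms$. Moreover, for $a,b,b'\in\Ms$, $t\in[0,1]$ and $a_t=ta+(1-t)b$,
\begin{equation}\label{eq:star}
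I(a_t,b')-I(a_t,b)\ge t\big(I(a,b')-I(a,b)\big)+(1-t)\,I(b,b').
\end{equation}
\end{lemma}

\begin{proof}
For non-empty open $U$ put
$$
F_U(\eta)=\sup\Big\{\int f\,d\eta:\ f\in\mathcal S,\ \mu_f\in U\Big\},\qquad I_U(\eta)=\inf_{m\in U}I(\eta,m).
$$
By \eqref{eq:rate} we have $\Pi_0(U)>0$, so the supremum is over a non-empty set. The function $F_U$ is convex, and $F_U\le-h$.

Given $\eta\in\Ms$, Lemma~\ref{le:periodic} with $p=\sqrt n$ provides points with $W(E_n(y^{(n)}),\eta)\le Cn^{-\alpha/2}$. By Lemma~\ref{le:gibbs},
$$
\log\mu(C_n(y^{(n)}))=n\int f_\mu\,d\eta+o(n)\qquad\text{uniformly over }\|f_\mu\|\le n^{\alpha/4}.
$$
The other measures have prior mass at most $e^{-n^2}$ for large $n$. Together with Lemma~\ref{le:lower}(a), this shows that $\frac1n\log Z_n^U(y^{(n)})\to F_U(\eta)$. Hence $I_U=F_{\Ms}-F_U$.

Let $U$ and $U'$ be the open $\varepsilon$-balls around $b$ and $b'$. Choose $f\in\mathcal S$ with $\mu=\mu_f\in U$ and $\int f\,da\ge F_U(a)-\varepsilon$. Since $\int f\,d\mu=-h(\mu)$, we have $F_U(\mu)=F_{\Ms}(\mu)=\int f\,d\mu$. Thus $I_U(\mu)=0$, and
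$$
F_U(ta+(1-t)\mu)\ge tF_U(a)+(1-t)F_U(\mu)-\varepsilon .
$$
Subtract the convexity inequality for $F_{U'}$. For $\Delta=F_U-F_{U'}=I_{U'}-I_U$ we get
$$
\Delta(ta+(1-t)\mu)\ge t\Delta(a)+(1-t)\Delta(\mu)-\varepsilon .
$$
Letting $\varepsilon\to0$ and using the uniform continuity of $I$ gives both assertions.
\end{proof}

\begin{lemma}\label{le:affine}
Let $O\subset\R^N$ be open and convex. Suppose that $I:O\times O\to[0,\infty)$ is continuous, vanishes on the diagonal and satisfies \eqref{eq:star}. Then $I(\cdot,b')-I(\cdot,b)$ is affine for all $b,b'\in O$.
\end{lemma}

\begin{proof}
We first reduce to the case where $I$ is smooth off the diagonal. On a relatively compact convex open subset of $O$, replace $I(a,b)$ by $\int I(Ta,Tb)\,\omega(T)\,dT$. Here $\omega$ is a smooth probability density on the space of affine maps, supported near the identity. These averages satisfy the same hypotheses, and they converge to $I$ as the support shrinks. Near a pair $a_0\ne b_0$ we can write $(a,b)=(T'a_0,T'b_0)$, with $T'$ an invertible affine map depending smoothly on $(a,b)$. The substitution $T\mapsto TT'$ moves the dependence on $(a,b)$ into the density, so the averages are smooth off the diagonal.

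Let $a\ne b$ and $t\in(0,1]$. Dropping the last term of \eqref{eq:star} leaves an inequality which is an equality at $b'=b$. Differentiating in $b'$ there gives $\nabla_2I(a_t,b)=t\,\nabla_2I(a,b)$. Therefore
$$
\nabla_2I(a,b)=-\Gamma(b,a-b),
$$
where $\Gamma$ is continuous on $O\times\R^N$ and positively homogeneous of degree one in the second variable. In particular $I(a,\cdot)$ is $C^1$, and integration along the segment from $a$ to $b$ gives
$$
I(a,b)=\int_0^1t\,\Gamma\big(a+t(b-a),a-b\big)\cdot(a-b)\,dt .
$$

Fix $z\in O$ and put $L(u)=\frac12\Gamma(z,u)\cdot u$. As $\varepsilon\to0$, the functions $\varepsilon^{-2}I(z+\varepsilon a,z+\varepsilon b)$ converge to $L(a-b)$, and their gradients in $b$ converge to $-\Gamma(z,a-b)$, locally uniformly. So $L$ is $C^1$ with $\nabla L=\Gamma(z,\cdot)$, and $L(a-b)$ satisfies \eqref{eq:star} on all of $\R^N$. With $b=0$ and $b'=-v$, that inequality says that
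$$
r\longmapsto\frac{L(ru+v)-L(ru)-L(v)}r
$$
is non-increasing on $(0,\infty)$ for all $u,v$. Since $L$ is positively homogeneous of degree two, the limit at $0$ is $\nabla L(v)\cdot u$ and the limit at $\infty$ is $\nabla L(u)\cdot v$. Hence $\nabla L(v)\cdot u\ge\nabla L(u)\cdot v$, and exchanging $u$ and $v$ gives equality.

It follows that $\Gamma(z,u)=\nabla L(u)$ is linear in $u$. Thus $\nabla_2I(a,z)$ is affine in $a$ for every $z$. Integrating in $z$ from $b$ to $b'$ proves the lemma.
\end{proof}

Apply Lemma~\ref{le:affine} to the relative interior of the convex hull of any four invariant measures, and pass to the boundary by continuity. This shows that $I(\cdot,m)-I(\cdot,m_0)$ is affine on $\Ms$ for all $m$ and $m_0$. Fix $m_0$ and put $\Lambda(\eta,m)=I(\eta,m)-I(\eta,m_0)$. Since $I(\eta,\eta)=0$, we have $\Lambda(\eta,m)-\Lambda(\eta,\eta)=I(\eta,m)\ge0$. This proves the theorem. \qed

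\end{document}
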